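# Resolving Degeneracy by Pricing Alone: Memory, Oscillation, and Hidden Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic simplex pricing rules that see only the objective, the $n$ constraints of the current basis, and one of $s$ memory states, and that must terminate however ties in the ratio test are broken. We give such a rule that has no memory and takes polynomial time per pivot. It solves auxiliary linear programs, and our main results show that some such complication is unavoidable.

If a rule of this kind changes its output at most $K$ times along any line in the space of bases, then for $n\ge 11$
$$s(1+qK)\ \ge\ 2^{q},\qquad q=\lfloor (n-9)/2\rfloor .$$
For memoryless rules the least possible $K$ is $2^{\Theta(n)}$, whereas steepest edge has polynomial $K$. The bound comes from a structure theorem for rules with finite $K$. In a suitable state and after a change of coordinates, such a rule performs ratio tests against a solution of a strictly feasible linear system, which can be chosen freely and encoded in the basis.

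## 1 Introduction

A simplex pivot consists of two decisions. Pricing selects an improving edge, and the ratio test selects a constraint that blocks it. The lexicographic method (Dantzig, Orden, and Wolfe, 1955) and the least index rule (Bland, 1977) both prevent cycling by controlling the second decision. This control is often unavailable in combinatorial applications, where the constraints are too numerous to list and an oracle returns whichever blocking constraint it finds. Termination must then come from pricing alone.

Boyd (1991) examined three procedures in this setting.

- *Steepest edge* is inexpensive and depends only on the current basis. Boyd asked whether it is finite.
- *Steepest ascent* depends only on the current basis and is finite. However, it solves a nearest point problem at every iteration, and its directions need not be edges.
- *Closest ascent* is finite and, with probability 1, inexpensive. However, it carries an auxiliary vector from one iteration to the next.

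Closest ascent is related to the parametric method of Gass and Saaty (1955). The anti-cycling properties of that method were studied by Magnanti and Orlin (1988) and Klee and Kleinschmidt (1990), and they too rest on an auxiliary objective fitted to the starting basis.

Hall and McKinnon (2004) showed that steepest edge can cycle. Zörnig (2006) and Avis, Kaluzny, and Titley-Péloquin (2008) developed methods for constructing cycling examples. Such examples dispose of particular rules, but they leave open the question behind Boyd's paper: can a rule be as simple as steepest edge, keep nothing between pivots, and still terminate for every oracle?

We address this question for all deterministic rules that see only the objective, the current basis, and a memory whose size depends only on $n$. Ties in the ratio test are arbitrary throughout.

Section 3 gives a finite rule that always selects an edge and has no memory. We know of no earlier rule with these properties. It prices by solving linear programs.

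Section 4 shows that this feature is forced. Consider any finite rule whose output changes a bounded number of times along lines. We prove that it has a limiting form which, on a large class of bases, follows a hidden parametric objective. In some memory state, this objective solves a linear feasibility problem encoded in the basis.

Section 5 derives the inequality in the abstract, which needs no regularity assumption. One consequence is that, for $n\ge 11$, every memoryless rule that ranks improving edges by a semialgebraic score can cycle. Another is that, for large $n$, so can every rule with $o(n)$ bits of memory that makes $o(n/\log n)$ rounds of polynomially many sign tests of polynomial degree.

Earlier general results concern different quantities. Megiddo (1986) showed that the whole task of leaving a degenerate vertex is as hard as linear programming. Our results concern a single pricing decision, and they apply however many pivots the rule is willing to make. Black (2024) and Disser, Loho, Maat, and Mosis (2025) prove lower bounds on path length for classes of rules. Kukharenko and Sanità (2023) bound the number of degenerate pivots when an improving feasible direction is known and the ratio test is under control.

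## 2 Background

We consider linear programs
$$(P)\qquad \max\ cx\quad\text{s.t.}\quad Ax\le b$$
with rational data, where $A$ has $n\ge2$ columns and rank $n$. We put $d=n-1$ and write $\mathbf 1_l$ for the $l$th unit row vector.

A *basis* is a nonsingular $n\times n$ matrix $B$ with rows $a^1,\dots,a^n$. Its *edges* $\gamma^1,\dots,\gamma^n$ are the columns of $-B^{-1}$, and the numbers $c\gamma^i$ are its *reduced costs*. Position $i$ is *improving* if $c\gamma^i>0$.

**Algorithm Simplex**

*Given:* A basis of rows of $A$ that determines a feasible point of $(P)$.

*Purpose:* Solve $(P)$.

1. If no position is improving, stop. Otherwise let the pricing rule select an improving position $i$.
2. Ask the oracle for a row $a$ with $a\gamma^i>0$ that attains the minimum in the ratio test along $\gamma^i$. If there is none, stop.
3. Put $a$ in position $i$ and return to step 1.

The oracle solves Boyd's problem STEP. When $b=0$, it may return any row with $a\gamma^i>0$.

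A *rule* in dimension $n$ has a finite set of $s$ states, one of which is initial. Given $c$, a rational basis $B$ with an improving position, and a state $\sigma$, it returns an improving position and the next state. We denote this pair by $\rho(B,\sigma)$. The rule is *memoryless* if $s=1$. It is *finite* if algorithm Simplex terminates for every $(P)$, every feasible starting basis, and every sequence of oracle answers. A rule need not be computable.

We measure the complexity of a rule by its *oscillation* $K$. This is the supremum of the integers $L$ for which there are an objective, a state $\sigma$, rational matrices $B,B'$, and rationals $\tau_0<\dots<\tau_L$ such that the values $\rho(B+\tau_lB',\sigma)$ are defined and consecutive values differ.

Say that a rule is *computed in $r$ rounds of $N$ tests of degree $D$* if its output is determined as follows. In each round it learns the signs of at most $N$ polynomials of degree at most $D$ in the entries of $B$. These polynomials may depend on $c$, on $\sigma$, and on the signs learned in earlier rounds.

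**Lemma 1** *A rule computed in $r$ rounds of $N$ tests of degree $D$ has $K<(2ND+1)^r$.*

**Proof.** Restrict the tests to a line, counting single points as intervals. Each round divides an interval on which all earlier signs are constant into at most $2ND+1$ intervals on which the new signs are constant. $\square$

In particular, every semialgebraic rule has finite oscillation. Reduced costs, edges, and squared edge lengths are ratios of polynomials of degree $O(n)$. Hence steepest edge, with pricing ties broken by position, is computed in one round of $O(n^2)$ tests of degree $O(n)$.

## 3 A Finite Rule without Memory

For a basis $B$ with an improving position, let
$$Q(B)=\{x: cx=1,\ Bx\le0\},\qquad R(B)=\{v: cv=0,\ Bv\le 0\}.$$
The vertices of $Q(B)$ are the points $\gamma^i/c\gamma^i$ with $i$ improving. Its recession cone $R(B)$ is pointed. This cone is generated by the edges with $c\gamma^j=0$ together with the vectors $(c\gamma^i)\gamma^j-(c\gamma^j)\gamma^i$ for which $c\gamma^i>0>c\gamma^j$.

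The rule below finds the first lexicographic objective that is bounded below on $Q(B)$, in an order that does not depend on $B$. It then minimizes that objective. The *leading index* of a nonzero vector is the index of its first nonzero entry.

**Algorithm First**

*Given:* An objective $c$ and a basis $B$ with an improving position.

*Purpose:* Select an improving position.

1. For $k=1,\dots,d$, let
$$C_k=\{v\in R(B):u^1v=\dots=u^{k-1}v=0\},$$
and let $u^k$ be the lexicographically least row vector $u$ such that
   - $\|u\|_\infty=1$,
   - $u$ vanishes at the leading indices of $c,u^1,\dots,u^{k-1}$, and
   - $uv\ge0$ for all $v\in C_k$.
2. Let $U(B)$ be the matrix with rows $u^1,\dots,u^d$. Select the improving position $i$ for which $U(B)\gamma^i/c\gamma^i$ is lexicographically least.

**Theorem 1** *Algorithm First is a finite memoryless rule. It takes polynomial time per pivot and has oscillation $2^{O(n)}$.*

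**Proof.** We first check that the rule is well defined. The vectors $c,u^1,\dots,u^{k-1}$ form a nonsingular triangular matrix on their leading indices. The vectors vanishing at these indices therefore represent all linear functionals on the common kernel of $c,u^1,\dots,u^{k-1}$. This kernel has dimension $n-k\ge1$ and contains the pointed cone $C_k$. Hence the set searched in step 1 is nonempty, and it is compact. Finally, $c,u^1,\dots,u^d$ are independent, so step 2 has no ties.

Call a $d\times n$ matrix $U$ *admissible* for $B$ if its rows satisfy the first two conditions of step 1 and $Uv$ is lexicographically positive for every nonzero $v\in R(B)$. This is equivalent to requiring all three conditions of each row in turn. Thus $U(B)$ is the least admissible matrix when matrices are compared lexicographically, row after row.

Let $i$ be the selected position and put $x(B)=\gamma^i/c\gamma^i$. By admissibility, $x(B)$ is the unique lexicographic minimizer of $U(B)x$ on $Q(B)$. Row $i$ is slack at this point, so it is also the unique minimizer on
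$$Q^-=\{x:cx=1,\ a^jx\le0\text{ for } j\ne i\}.$$

Let $\bar B$ be the next basis, and suppose that it has an improving position. Whichever row the oracle returned, we have
$$Q(\bar B)\subseteq Q^-\setminus\{x(B)\},\qquad x(B)+R(\bar B)\subseteq Q^-.$$
The second inclusion shows that $U(B)$ is admissible for $\bar B$, so $U(\bar B)$ is no greater than $U(B)$. If the two are equal, the first inclusion shows that $U(B)x(\bar B)$ is strictly greater than $U(B)x(B)$. No basis can therefore recur.

Each $C_k$ is a face of $R(B)$, so it is generated by some of the $O(n^2)$ vectors listed above. We find $u^k$ by lexicographic linear optimization on each of the $2n$ facets of the cube. The data of these programs have size polynomial in that of $B$ and $c$, independently of $k$. This proves the time bound.

It remains to bound the oscillation. Every face of the cone dual to $C_k$ spans a subspace generated by $c$ and some rows of $B$. The vector $u^k$ is a vertex in one of the programs just described. It is therefore the unique vector of such a subspace with certain coordinates fixed at $0$ or $\pm1$. Choosing a basis of the subspace from $c,a^1,\dots,a^n$, and equally many of the fixed coordinates, gives $2^{O(n)}$ candidate formulas for $u^k$. By Cramer's rule each is a rational function of $B$ of degree $O(n)$.

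The execution of the algorithm is determined by the signs of the reduced costs and of the denominators, and by comparisons involving at most two candidates, the generators of $R(B)$, and the vertices of $Q(B)$. This is one round of $2^{O(n)}$ tests of degree $O(n)$, and Lemma 1 applies. $\square$

## 4 The Hidden Objective

Throughout this section $\rho$ is a finite rule of finite oscillation, and $c=(0,\dots,0,1)$. We first make the rule invariant under triangular changes of coordinates. We then show that the invariant rule follows an auxiliary objective, and finally we locate that objective.

Let $G$ be the group of rational upper triangular $n\times n$ matrices with positive diagonal. For $g\in G$, the edges of $Bg$ are $g^{-1}\gamma^i$, and $cg^{-1}$ is a positive multiple of $c$. Thus $B$ and $Bg$ have the same improving positions. The next proof follows the pattern of Borel's fixed point theorem (1956).

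**Lemma 2** *There is a rule $\rho^*$ for the objective $c$, with the same states as $\rho$, such that*

1. *$\rho^*(Bg,\sigma)=\rho^*(B,\sigma)$ for all $g\in G$, and*
2. *for every finite set of bases there is a $g\in G$ with $\rho^*(B,\sigma)=\rho(Bg,\sigma)$ for all $B$ in the set and all $\sigma$.*

**Proof.** For each entry $(i,j)$ with $i\le j$, let $g_t$ be the identity matrix with that entry replaced by the rational $t$, where $t>0$ if $i=j$. These matrices form a subgroup of $G$. List these subgroups in order of decreasing $j-i$. Every initial segment of the list generates a normal subgroup of $G$, and the whole list generates $G$.

Suppose that $\rho'$ has finite oscillation, satisfies property 2, and is invariant under the group $H$ generated by an initial segment. Let $g_t$ be the next subgroup. The matrices $Bg_t$ lie on a line, so $\rho'(Bg_t,\sigma)$ is constant for large $t$. Define $\rho''(B,\sigma)$ to be this constant.

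One large $t$ serves for any finite set of bases, and multiplication by $g_t$ maps lines to lines. Hence $\rho''$ has finite oscillation and satisfies property 2. It is invariant under the subgroup $g_t$ by construction. It is also invariant under $H$, because $Bhg_t=Bg_t(g_t^{-1}hg_t)$. Starting with $\rho$ and proceeding through the list gives $\rho^*$. $\square$

By property 2, an infinite run of $\rho^*$ on the constraints $Ax\le0$ gives an infinite run of $\rho$ on $Agx\le0$ for some $g$. Thus $\rho^*$ has no such run. This is the only way in which we use the finiteness of $\rho$.

We next describe the oracle answers that will be used. A *frame* is a rational nonsingular $d\times d$ matrix $F$. Write $f_1,\dots,f_d$ for its rows, $e_1,\dots,e_d$ for the columns of $F^{-1}$, and $S(F)$ for the real cone generated by its rows. For a rational row vector $\alpha$ with at least one positive entry, put
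$$B(F,\alpha)=\begin{pmatrix}-F&0\\-\alpha F&1\end{pmatrix}.$$
The edges of this basis are $(e_i,\alpha_i)$ for $i\le d$, and $(0,-1)$. Its improving positions are those with $\alpha_i>0$.

Suppose that for some $x\in\mathbb Q^d$, positions $1,\dots,d$ hold the rows $(-f_j,f_jx)$. Suppose also that $\rho^*$ has just selected position $n$, whose edge has direction $(x,1)$, and has entered state $\sigma$. Choose $\alpha$ as above and a rational $\theta>0$, and put $h=\alpha F$. A *move* consists of the following two pivots.

1. The oracle returns $(-h,hx+\theta)$. The basis becomes $B(F,\alpha)g$, where
$$g=\begin{pmatrix}I&-x\\0&\theta\end{pmatrix}.$$
The rule selects some $i$ with $\alpha_i>0$. The edge has direction $(x+\theta e_i/\alpha_i,\,1)$.
2. The oracle returns $(-h,hx+2\theta)=(-h,2)g$, which takes position $i$. Now $\theta c=a^i-a^n$, so the rule must select position $n$.

Each returned row has product $\theta$ with the stated direction of the selected edge, so both answers are legal when $b=0$. After the move we are in the original situation, with $f_i$ replaced by $h$, with $x$ replaced by $x+2\theta e_i/\alpha_i$, and with a new state. By invariance, the new frame and state do not depend on $x$ or $\theta$.

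We may therefore regard moves as arcs of a directed graph whose nodes are pairs $(F,\sigma)$. We call $e_i$ the *direction* of the arc. Every move preserves the sign of $\det F$.

For each frame $F$, starting algorithm Simplex at the basis with rows $(-f_1,0),\dots,(-f_d,0),-c$ produces a node with frame $F$. We retain only these starting nodes and the nodes reachable from them. Let $G_d$ be the group of rational upper triangular $d\times d$ matrices with positive diagonal. By Lemma 2, the map $(F,\sigma)\mapsto(FT,\sigma)$ is an automorphism of the graph for every $T\in G_d$.

A move is a *refinement* if $\alpha\ge0$. It is *forced* if $\alpha$ has exactly one positive entry, so that the rule has no choice. The change of frame made by a refinement can be undone by a forced move, since
$$f_i=\Big(h-\sum_{j\ne i}\alpha_jf_j\Big)\Big/\alpha_i .$$

Call a node *settled* if every node with the same frame that is reachable from it can reach it in return. There are finitely many states, so every node can reach a settled node with the same frame.

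**Lemma 3** *Every settled node has an associated nonzero vector $y\in\mathbb R^d$, unique up to positive scaling, with the following property. At every node $(F,\sigma)$ reached from it by zero or more refinements, $y=\lambda F$ for some $\lambda\ge0$, and in each refinement $\alpha$ at that node the rule selects an index attaining*
$$\min\{\lambda_j/\alpha_j:\alpha_j>0\}.\tag{1}$$
*Settled nodes in the same strongly connected component have the same $y$.*

**Proof.** Let $\mathcal C$ be the component of the settled node. We claim that some $y\neq0$ satisfies $ye\ge0$ for the direction $e$ of every arc within $\mathcal C$.

Suppose not. By compactness of the unit sphere and Farkas' lemma, finitely many of these directions positively span $\mathbb R^d$. Take a closed walk containing the corresponding arcs. Some combination of the directions on this walk, with all coefficients positive and rational, is zero. We can therefore choose the values $\theta$ so that $x$ returns to its original value along the walk. Precede the walk by a path from a starting node, and let $A$ consist of all rows used. Then $\rho^*$ has an infinite run on $Ax\le0$, a contradiction. This proves the claim.

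Any sequence of refinements from the settled node can be undone by forced moves, after which the settled node can be reached again. All such refinements therefore lie within $\mathcal C$. In particular this holds for the refinements $\alpha=\mathbf 1_i$ at a node $(F,\sigma)$ as in the statement. Hence $\lambda=yF^{-1}\ge0$.

If the rule selects $i$ in a refinement $\alpha$, then for $j\ne i$ the $j$th coordinate of $y$ in the new frame is $\lambda_j-\alpha_j\lambda_i/\alpha_i$. These coordinates are again nonnegative, which gives (1).

For uniqueness, suppose that two nonproportional vectors $\lambda,\lambda'\ge0$ both satisfy (1). There are indices with $\lambda_i\lambda'_j<\lambda_j\lambda'_i$. Take $\alpha_j=1$, take $\alpha_i$ strictly between $\lambda_i/\lambda_j$ and $\lambda'_i/\lambda'_j$ (which may be infinite), and let the other entries be zero. The rule would have to select both $i$ and $j$. The last assertion follows because $y$ was constructed from $\mathcal C$ alone. $\square$

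We call the ray of $y$ the *objective* of the settled node. It plays the part of the auxiliary vector in closest ascent, and (1) is the parametric ratio test. Let $Y(F)$ be the finite nonempty set of objectives of settled nodes with frame $F$. By uniqueness, $Y(FT)=Y(F)T$ for $T\in G_d$.

**Lemma 4** *Let $(F,\sigma)$ be settled with objective $y$. If $F'$ is a frame with $y\in\operatorname{int}S(F')$ and $\det F\det F'>0$, then $(F,\sigma)$ can reach a settled node with frame $F'$.*

**Proof.** We shrink the frame around $y$ by refinements and then expand it to $F'$ by forced moves. A *copy* of a simplex will mean its image under a positive scaling and a translation, with the vertex labels preserved.

*Shrinking.* Consider a frame reached by refinements. Regard its rows $v_1,\dots,v_d$ as the vertices of a simplex in their affine hull, and scale $y$ to lie in this simplex. Let $\lambda$ be its barycentric coordinates. Choose $i$ with $\lambda_i\ge1/d$ and put $\beta=1/(2d)$. For each $j\ne i$ in turn, make the refinement
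$$h=\beta v_i+(1-\beta)v_j .$$
If $v_j$ is replaced each time, the coefficient of $v_i$ in $y$ always remains at least
$$\lambda_i-\frac{\beta}{1-\beta}(1-\lambda_i)=\frac{\lambda_i-\beta}{1-\beta}>0 .$$
Thus $j$ is the only minimizer in (1) at each step, and the rule does replace $v_j$. The result is a copy scaled by $1-\beta$. Repeating this gives arbitrarily small copies containing $y$.

Let $\Delta$ be the simplex whose vertices are the rows of $F'$. After enough shrinking, the ray of each row of our frame meets the affine hull of $\Delta$. Rescaling a row is a refinement, so we can reach a simplex $\Sigma$ in this affine hull. It has the same orientation as $\Delta$. We now scale $y$ to lie in the relative interior of $\Delta$.

*Changing the shape.* To *push* $v_j$ from $v_k$ is to replace $v_j$ by $v_j+t(v_j-v_k)$, with $t\ge0$ rational. This is a forced move. We claim that finitely many pushes turn $\Sigma$ into a copy of $\Delta$. Write $w_j=v_j-v_1$ for $j\ge2$.

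- Pushing $v_k$ from $v_1$ lengthens $w_k$ by any factor greater than 1.
- Pushing $v_j$ from $v_k$ gives $w_j$ the direction of $w_j-\frac t{1+t}w_k$. By first lengthening $w_k$, we can obtain the direction of $w_j+\mu w_k$ for any rational $\mu<0$.
- Pushing $v_1$ from $v_k$ adds $\mu w_k$ to every $w_l$, for any rational $\mu>0$. The preceding operation then restores the direction of each $w_l$ with $l\ne j,k$.

Up to positive scaling of the individual $w_j$, we can thus perform every elementary operation $w_j\leftarrow w_j+\mu w_k$. These operations generate $SL_{d-1}(\mathbb Q)$. Since the orientations agree, we can give each $w_j$ the direction of the corresponding edge of $\Delta$. Lengthening the $w_j$ appropriately proves the claim.

*Expanding.* First shrink $\Sigma$ to a very small copy containing $y$, and then apply the sequence of pushes just found. Pushes commute with affine maps, so the result is a small copy of $\Delta$ near $y$, and hence inside $\Delta$.

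In the barycentric coordinates $z$ of $\Delta$, this copy has the form $\{z:z_i\ge\beta_i\text{ for all }i\}$ with $\beta_i\ge0$. Pushing all other vertices from vertex $i$ by a common factor lowers $\beta_i$ to zero and leaves the other $\beta_j$ unchanged. Doing this for each $i$ produces $F'$. From there we can reach a settled node with frame $F'$. $\square$

Lemmas 3 and 4 constrain the objectives much as the axioms of revealed preference (Samuelson, 1938) constrain a consumer's choices. For example, two settled nodes of the same orientation cannot have different objectives that each lie in the interior of the other's cone. Together with invariance, this forces some objective to satisfy many linear equations.

**Lemma 5** *Suppose that $\operatorname{int}S(F)$ contains a vector whose first $k$ entries are zero. Then some member of $Y(F)$ has its first $k-1$ entries zero.*

**Proof.** Suppose instead that every member of $Y(F)$ has leading index at most $k-1$. For $v\neq 0$, let $\hat v$ be $v$ divided by its leading entry, and call the entries of $\hat v$ after the leading index the *tail* of $v$. Let $Z$ be the compact set of vectors with leading index at most $k-1$, leading entry $\pm1$, and all tail entries in $[-1,1]$.

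We claim that for each $z\in Z$ there is a $T\in G_d$ such that

(a) $z\in\operatorname{int}S(FT)$,

(b) $z$ lies on no ray of $Y(F)T$, and

(c) every ray of $Y(F)T$ has all its tail entries in $(-1,1)$.

Triangular matrices with positive diagonal preserve leading indices, so these conditions are open in $T$. It is therefore enough to find a real such matrix.

Let $i$ be the leading index of $z$. Form $z'$ from $\hat z$ by multiplying the entries after $i+1$ by $3/4$, and replacing entry $i+1$ by $-1/2$ if it is nonnegative and by $1/2$ otherwise. Put $\delta=z'-\hat z$. Then $\delta$ has leading index $i+1$, and the tail entries of both $z'$ and $\delta$ lie in $(-1,1)$.

Choose $t$ so that
$$\kappa(y)=(\hat y_{i+1}-t)/\delta_{i+1}>0$$
for every $y\in Y(F)$ with leading index $i$. Since $i+1\le k$, we can add a small multiple of $\mathbf 1_i+t\mathbf 1_{i+1}$ to the vector in the hypothesis. This gives $v\in\operatorname{int}S(F)$ with leading index $i$, with the same leading sign as $z$, and with $\hat v_{i+1}=t$.

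For $\varepsilon>0$, define $T$ by
$$\hat vT=\hat z,\qquad \mathbf 1_{i+1}T=\varepsilon\hat\delta,\qquad \mathbf 1_lT=\varepsilon^{\,l-i}\mathbf 1_l\quad(l\ne i,i+1).$$
This matrix is upper triangular with positive diagonal, and (a) holds.

Let $y\in Y(F)$ have leading index $l$, and let $\varepsilon$ tend to zero. If $l\ne i,i+1$, then $\widehat{yT}$ tends to $\mathbf 1_l$. If $l=i+1$, it tends to $\hat\delta$. In both cases $yT$ satisfies (b) and (c) for small $\varepsilon$. If $l=i$, then
$$\widehat{yT}=\hat z+\varepsilon\kappa(y)(z'-\hat z)+O(\varepsilon^2).$$
For small $\varepsilon$ this differs from $\hat z$. Its tail lies in the open cube, because the tail of $z'$ does and $\kappa(y)>0$. This proves the claim.

For fixed $T$, the vectors $z$ satisfying (a) and (b) form an open set. By compactness, finitely many matrices $T$ satisfying (c) serve for all $z\in Z$.

Begin at a settled node whose frame is one of the corresponding frames $FT$. By (c), its objective meets $Z$. By (a), (b), and Lemma 4, it can reach a settled node on one of these frames that has a different objective. Continue in this way. Only finitely many nodes are available, so some node recurs. Two settled nodes with different objectives then lie in one strongly connected component, contrary to Lemma 3. $\square$

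For a frame $F$, let $k(F)$ be the largest $k$ such that the first $k$ entries of $\lambda F$ vanish for some strictly positive $\lambda$.

**Theorem 2** *Let $\rho$ be a finite rule of finite oscillation, and let $c=(0,\dots,0,1)$. One can assign to each frame $F$ a state $\sigma(F)$ and a nonzero vector $\lambda(F)\ge0$ so that the following hold.*

1. *The first $k(F)-1$ entries of $\lambda(F)F$ are zero.*
2. *For every finite collection of pairs $(F,\alpha)$, with $\alpha\ge 0$ rational and nonzero, there is a single $g\in G$ with this property: for each pair, the rule $\rho$ in state $\sigma(F)$ at the basis $B(F,\alpha)g$ selects an index minimizing $\lambda_i(F)/\alpha_i$ over $\alpha_i>0$.*

**Proof.** Choose a settled node $(F,\sigma(F))$ whose objective $y$ is given by Lemma 5, or any settled node with frame $F$ if $k(F)\le1$. Put $\lambda(F)=yF^{-1}$. By Lemma 3, the rule $\rho^*$ makes the stated selection at $B(F,\alpha)$. Property 2 of Lemma 2 supplies $g$. $\square$

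For a memoryless rule there is no state to choose, and the theorem says that pricing solves linear feasibility problems. Take any independent rational homogeneous equations in at most $n-2$ unknowns that have a strictly positive solution. Write one unknown as a sum of two or more new ones, so that there are $d$ in all, and append the equation stating that two of the new unknowns are equal. Use these equations as the first columns of a frame $F$. Then $\lambda(F)$ gives a nonzero nonnegative solution of the original equations.

When $\alpha$ is supported on $\{i,j\}$, the rule compares $\alpha_j\lambda_i$ with $\alpha_i\lambda_j$. Bisection therefore recovers the solution, up to scale, to any precision fixed in advance. One matrix $g$ serves for all systems of a given encoding length at that precision. We make no claim about the size of its entries.

## 5 Steepest Edge and Its Relatives

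Solutions of parametric linear programs can change exponentially often (Murty, 1980). Theorem 2 passes this behavior on to every finite rule. The family used below is based on the approximation of a parabola by iterated tent maps, as in Yarotsky (2017).

**Theorem 3** *Let $n\ge11$ and $q=\lfloor(n-9)/2\rfloor$. Every finite rule in dimension $n$ with $s$ states and oscillation $K$ satisfies*
$$s(1+qK)\ge2^q .$$
*If $K$ is finite, there are moreover an objective, a state, and a line of bases along which the selected position alternates at least $(2^q/s-1)/q$ times. All bases on this line have the same reduced costs, the same two improving positions, and the same rows and edges in those two positions.*

**Proof.** The inequality is trivial for infinite $K$, and otherwise it follows from the second assertion.

Put $p=q+1$. Let $P(\tau,\varepsilon)$ be the set of points $(z_0,\dots,z_p)$ satisfying the $2p+5$ inequalities
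$$z_0\ge0,\qquad 1-z_0\ge0,\qquad z_p\ge0,\tag{2}$$
$$\ell_i:=2z_{i-1}-z_i\ge0,\qquad \ell_i':=2-2z_{i-1}-z_i\ge0\qquad(1\le i\le p),\tag{3}$$
$$z_0-\tau+\varepsilon\ge0,\qquad \sum_{i=1}^p4^{-i}z_i-(1-\tau)z_0+\varepsilon\ge0.\tag{4}$$

We begin by describing these polytopes. Inequalities (2) and (3) imply $0\le z_i\le1$ and $z_i\le\phi(z_{i-1})$, where $\phi(z)=\min(2z,2-2z)$. We have
$$4z(1-z)=2\phi(z)-\phi(z)^2,$$
and $2w-w^2$ is strictly increasing on $[0,1]$. Hence
$$4z_{i-1}(1-z_{i-1})\ge z_i+z_i(1-z_i),$$
with equality exactly when $z_i=\phi(z_{i-1})$. Iterating gives
$$z_0(1-z_0)\ge\sum_{i=1}^p4^{-i}z_i+4^{-p}z_p(1-z_p).\tag{5}$$

Let $\tau$ be one of the $2^q$ odd multiples of $2^{-p}$ in $(0,1)$. Its iterates satisfy $\phi^{q}(\tau)=1/2$, $\phi^p(\tau)=1$, and $\phi^i(\tau)\ne1/2$ for $i<q$. When $\varepsilon=0$, inequalities (4) and (5) force $z_0=\tau$ and equality in (5). Thus $P(\tau,0)$ consists of the single point with $z_i=\phi^i(\tau)$.

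Call the sequence of signs of $\phi^i(\tau)-1/2$, for $0\le i<q$, the *code* of $\tau$. Working backward from $\phi^q(\tau)=1/2$ recovers $\tau$ from its code, so the $2^q$ codes are distinct.

By compactness, we can fix a rational $\varepsilon>0$ so small that, for each of these $\tau$ and every point of $P(\tau,\varepsilon)$, the signs of
$$\ell_i-\ell_i'=4z_{i-1}-2\qquad(1\le i\le q)$$
give the code of $\tau$. Moving the point of $P(\tau,0)$ slightly toward $(1/2,\dots,1/2)$ gives a point satisfying all the inequalities of $P(\tau,\varepsilon)$ strictly.

Next we encode these polytopes in frames. Homogenize (2)–(4) by multiplying each constant term by a new variable $z_*$. Let the entries of $\lambda\in\mathbb R^d$ represent the slacks. The slack $z_p$ is represented as a sum of $d-2p-4\ge2$ entries, and every other slack by one entry.

The $p+2$ slacks $z_0,\ z_*-z_0,\ \ell_1,\dots,\ell_p$ determine $(z,z_*)$ linearly and independently of $\tau$. Call them *free*. Define $F(\tau)$ to have the following columns, in order.

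- The first $p+3$ columns are the equations expressing each remaining slack in terms of the free ones.
- The next column equates the first two entries representing $z_p$.
- The remaining columns are the unit vectors of the free slacks and of any further entries representing $z_p$.

This is a $d\times d$ matrix depending affinely on $\tau$. It is nonsingular for every $\tau$, since $\lambda F(\tau)=0$ forces first the free slacks and then all other entries to vanish.

For each of our $2^q$ values of $\tau$, strict feasibility gives $k(F(\tau))\ge p+4$. The vector $\lambda(F(\tau))$ of Theorem 2 thus satisfies the first $p+3$ equations, and so represents a nonzero solution of the homogenized inequalities. Since (2) and (3) define a bounded set, this solution has $z_*>0$. It is therefore a positive multiple of a point of $P(\tau,\varepsilon)$.

For $i\le q$, let $\alpha^i$ have ones in the entries representing $\ell_i$ and $\ell'_i$, and zeros elsewhere. Apply Theorem 2 to all pairs $(F(\tau),\alpha^i)$. In state $\sigma(F(\tau))$, the selection made at $B(F(\tau),\alpha^i)g$ reveals the $i$th sign in the code of $\tau$.

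Some state is assigned to at least $2^q/s$ values of $\tau$. List these values in increasing order. Consecutive codes differ, so for some $i$ the $i$th sign changes at least $(2^q/s-1)/q$ times. The required line is
$$\tau\mapsto B(F(\tau),\alpha^i)g .$$

Finally we check what stays constant along this line. The reduced costs depend only on $\alpha^i$ and $g$. Only the rows of $F(\tau)$ belonging to $z_0$ and $z_*-z_0$ depend on $\tau$, so the rows in the improving positions are constant.

Only the two columns belonging to (4) depend on $\tau$, and each slack of (4) occurs in its own column and nowhere else. If $j$ is an improving position, the equation $F(\tau)e_j=\mathbf 1_j^{\mathsf T}$ therefore forces $e_j$ to vanish at the indices of these two columns. Hence $e_j$ does not depend on $\tau$, and neither does the edge in position $j$. $\square$

Call a rule *edge-based* if, for a given objective and state, its selection depends only on the reduced costs and on the rows and edges in the improving positions.

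**Corollary 1** *For $n\ge11$, a finite edge-based rule of finite oscillation has at least $2^{\lfloor(n-9)/2\rfloor}$ states. In particular, every memoryless semialgebraic edge-based rule can cycle.*

**Proof.** The selection of such a rule is constant along the line of Theorem 3. $\square$

This covers steepest edge in any fixed semialgebraic norm, the largest reduced cost rule with or without normalization of the rows, and parametric or lexicographic pricing with auxiliary objectives fixed independently of the starting basis. It also covers every semialgebraic way of combining these rules.

The next corollary allows the rule to use the whole basis. The idea of bounding parallel rounds by counting breakpoints in a parametric family is due to Mulmuley (1999).

**Corollary 2** *For $n\ge11$, a finite rule with $s$ states that is computed in $r$ rounds of $N$ tests of degree $D$ satisfies*
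$$\log_2s+r\log_2(2ND+1)\ \ge\ q-\log_2q .$$

**Proof.** Lemma 1 gives $1+qK\le q(2ND+1)^r$, and Theorem 3 applies. $\square$

Theorems 1 and 3 together give the last corollary.

**Corollary 3** *The least oscillation of a finite memoryless rule in dimension $n$ is $2^{\Theta(n)}$.*

These results also hold for rules that can compare the indices of the rows in the basis. In the linear program built in Lemma 3, include a separate copy of a row for each position it occupies, and number the rows in order of position. The order of the indices is then the same at every basis of the run, and it gives the rule no further information.

## 6 Conclusions

Each of Boyd's two finite procedures gave up one advantage of steepest edge: steepest ascent solves an optimization problem at each iteration, and closest ascent remembers a vector. For deterministic edge rules that see only the objective and the basis, and that allow arbitrary ties, we have shown that some such concession is necessary. A finite rule needs either linearly many bits of memory or exponential oscillation. Memory can be eliminated entirely, but a memoryless finite rule of finite oscillation must solve linear feasibility problems in the sense of Theorem 2.

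The lower bounds do not cover randomized rules, rules that inspect constraints outside the basis, or rules whose memory grows with the number of constraints or the size of the data. They also give no bound on the size of the cycling examples.

Two questions seem most worth pursuing. The first is whether Theorem 3 still holds when the oracle always returns a largest pivot element, as is common in practice. The second is whether the matrix $g$ in Theorem 2 can be given polynomial encoding length for rules that run in polynomial time. That would turn the theorem into a nonuniform reduction in the bit model.
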